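# Generative Models with Data-Free Likelihoods at Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** At stationary points of learning, the evidence lower bound (ELBO) of many generative models is a sum of entropies. For probabilistic PCA (p-PCA) this sum gives the log-likelihood from the fitted parameters alone. We ask which other models admit such a data-free formula, of any form. For Gaussian observables, with general prior and decoder, we prove that a formula can exist at a parameter value only if the marginal distribution of the observables is Gaussian there. With constant noise covariance, this leaves only linear-Gaussian distributions such as those of p-PCA and factor analysis. The noise precision may depend on the latents if its tail decays faster than $\exp(-c\,r\log^2 r)$ for every $c$. Counterexamples for each fixed $c$ show that this threshold is sharp. Storing a few statistics of the data does not help. For non-Gaussian marginals with learnable offset, and for general mixture models, a continuous summary of $n$ data points needs order $n$ numbers. For sigmoid belief nets, the smallest smooth summary has exactly the codimension of the model as its dimension.

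## 1 Introduction

Let a generative model with latents $z$, observables $x$ and parameters $\Theta$ be given by
$$z\sim p_\Theta(z),\qquad x\sim p_\Theta(x\mid z),$$
and let $p_\Theta(x)$ be its marginal. Using theorems of Lücke and Warnken (2024), Warnken et al. (2025) show that the ELBO equals an entropy sum at all stationary points for sigmoid belief nets, models with Gaussian observables, and exponential family mixtures. With exact posteriors, the ELBO is the log-likelihood per data point. For constant base measures their result then reads
$$\mathcal L(\Theta)=\frac1N\sum_{n=1}^N\mathcal H[p_\Theta(z\mid x^{(n)})]-\mathcal H[p_\Theta(z)]-\mathbb E_{\bar q}\{\mathcal H[p_\Theta(x\mid z)]\},\tag{1}$$
where $\bar q$ is the average posterior. They point out that for p-PCA (Tipping and Bishop, 1999) the data drop out completely (see also Damm et al., 2023):
$$\mathcal L(\Theta)=-\tfrac12\log\det\big(I+\sigma^{-2}W^{\mathrm T}W\big)-\tfrac D2\log(2\pi e\sigma^2).\tag{2}$$
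(Their display has a plus sign before the first term. The posterior covariance is the inverse of the matrix shown, which gives the minus sign.)

For the other models on their list, Eqn. 1 still contains the data. This does not exclude a formula like Eqn. 2, because Eqn. 1 uses only two linear combinations of the stationarity equations, and the remaining equations might fix the data-dependent terms. We therefore ask: *for which models do the fitted parameters determine the likelihood, and how much of the data has to be kept otherwise?*

We use the following setting. The parameters range over an open set $\Omega\subseteq\mathbb R^M$. The observed space $\mathcal X$ is either a connected open subset of $\mathbb R^D$ or a countable set. The marginal $p_\Theta(x)$ is positive and differentiable in $\Theta$, and the score $s_\Theta=\nabla_\Theta\log p_\Theta$ has mean zero under $p_\Theta$. In the continuous case, $\log p_\Theta$ and $s_\Theta$ are continuously differentiable in $x$.

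A data set $X$ is a finite list of points $x^{(i)}$ with weights $w_i$. In the continuous case all weights equal one. In the discrete case we allow positive real weights, since otherwise there are only countably many data sets and one real number can encode them all. We write $X[f]=\sum_iw_if(x^{(i)})$, and $X\cup Y$ for concatenation. Then
$$\mathcal L(\Theta;X)=X[\log p_\Theta]\,/\,X[1],$$
and $\Theta$ is stationary for $X$ if and only if $X[s_\Theta]=0$. A *batch of size $n$* is a data set with $n$ points and total weight $n$.

**Definition 1 (Data-Free Likelihoods and Summaries).**

(A) The likelihood is *data-free at $\Theta$* if $\mathcal L(\Theta;X)$ has the same value for all data sets $X$ for which $\Theta$ is stationary.

(B) A *summary for $U\subseteq\Omega$* is a continuous map $S$ from batches of size $n$ to $\mathbb R^K$ such that, for some function $G$,
$$\mathcal L(\Theta;X\cup Y)=G(\Theta,S(X),Y)$$
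for all batches $X$, all data sets $Y$, and all $\Theta\in U$ that are stationary for $X\cup Y$. The least possible $K$ is denoted by $K_n(U)$.

In part (B), the first $n$ points are compressed and discarded, while all later points and the final parameters are known exactly. No regularity is asked of $G$. The definition covers sketches made of sample averages (e.g. Keriven et al., 2018) and one-pass algorithms with continuous updates. A likelihood that is data-free on $U$ has $K_n(U)=0$. In the continuous case, storing the whole batch gives $K_n(U)\le nD$.

Our main result is Proposition 3. For Gaussian observables with learnable offset and scale, and under a tail condition on the noise precision, each $\Theta$ falls into one of two cases:
$$\begin{aligned}p_\Theta\text{ is Gaussian:}&\quad\text{the likelihood is data-free at }\Theta;\\ p_\Theta\text{ is not Gaussian:}&\quad\text{it is not, and }K_n(U)\ge\Big\lfloor\frac{n-1}{M+1}\Big\rfloor\text{ for every neighborhood }U\text{ of }\Theta.\end{aligned}$$
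Proposition 4 shows that the tail condition is sharp. Propositions 2, 5 and 6 treat the other model classes of Warnken et al. (2025).

The work on entropy sums cited above proves identities, but does not show that data are needed. That question is closer to the theory of sufficient data reduction (Dynkin, 1951; Barndorff-Nielsen and Pedersen, 1968), from which we borrow the dimension counting in Section 2. Jenkinson Alvarez (2026) applies a model of compression like Definition 1(B) to the optimum of logistic regression. In those settings the summary has to deliver all likelihood ratios, or the estimate. Here the estimate is given and only one number is wanted, so those lower bounds do not carry over. Student-t distributions, for example, have no continuous sufficient statistic of bounded dimension, yet their likelihood is data-free (Section 4). In the language of Alexandr and Heaton (2021), Definition 1(A) for finite $\mathcal X$ asks whether the likelihood is constant on the log-normal polytope of $p_\Theta$.

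All our negative results rest on the following criterion.

**Definition 2 (Independence Criterion).** The points $\Theta_1,\dots,\Theta_J\in\Omega$ are *independent* if every identity
$$\sum_{j=1}^Jc_j\log p_{\Theta_j}(x)=a+\sum_{j=1}^Jb_j^{\mathrm T}s_{\Theta_j}(x)\qquad\text{for all }x\in\mathcal X,\tag{3}$$
with $a,c_j\in\mathbb R$ and $b_j\in\mathbb R^M$, has $c_1=\dots=c_J=0$.

Section 2 connects the criterion to Definition 1. Sections 3 to 5 verify it for the individual models. The common reason is that, at a complex zero of $p_\Theta(x)$, the logarithm has a branch point while the scores have at most poles.

## 2 From the Criterion to Data Sets

We first show that any data set can be completed so that a given $\Theta$ becomes stationary. The lemma is a variant of the theorem on averaging sets by Seymour and Zaslavsky (1984).

**Lemma 1 (Prescribed Scores).** *Fix $\Theta$, and let $V\subseteq\mathbb R^M$ be the linear span of $s_\Theta(\mathcal X)$. There are a compact set $\mathcal B\subseteq\mathcal X$ and a constant $c_0$ such that each $v\in V$ equals $Y[s_\Theta]$ for a non-empty data set $Y$ in $\mathcal B$ with $Y[1]\le c_0(1+|v|)$.*

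*Proof.* We may assume $V\ne\{0\}$, and we use the $\ell^1$-norm of a basis $(e_a)$ of $V$. If a linear functional on $V$ is non-negative on $s_\Theta(\mathcal X)$, then it vanishes there, because $s_\Theta$ is continuous with mean zero and $p_\Theta>0$. Such a functional is therefore zero. Hence the convex hull of $s_\Theta(\mathcal X)$ contains a ball $\{u\in V:|u|\le\delta\}$.

Write $0$ and the vectors $\pm\delta e_a$ as convex combinations of scores at points $y_1,\dots,y_k$. Interpolating linearly on each orthant gives continuous functions $\lambda_i\ge0$ on the ball with
$$\sum_i\lambda_i(u)=1,\qquad\sum_i\lambda_i(u)\,s_\Theta(y_i)=u.$$
In the discrete case, give $y_i$ the weight $N\lambda_i(v/N)$, where $N=1+|v|/\delta$, and omit points of weight zero.

In the continuous case, choose paths $\gamma_i:[0,1]\to\mathcal X$ from a point $y_0$ to $y_i$, and let $\mathcal B$ be the union of their images. For an integer $N$, form a data set of $N+k$ points as follows. For each $i$, take $\lfloor N\lambda_i(u)\rfloor$ copies of $y_i$ and the point $\gamma_i(N\lambda_i(u)-\lfloor N\lambda_i(u)\rfloor)$. Fill the at most $k$ remaining places with $y_0$.

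The total score is continuous in $u$: when a moving point arrives at $y_i$, a copy of $y_0$ takes over its role. It equals $Nu+E_N(u)$, where $|E_N|\le b:=3k\max_{\mathcal B}|s_\Theta|$. For $N=\lceil(|v|+b)/\delta\rceil$, the map $u\mapsto(v-E_N(u))/N$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there the total score is $v$. ∎

In particular, every $\Theta$ is stationary for some data set.

**Proposition 1 (Consequences of the Criterion).**

*(A) The likelihood is data-free at $\Theta$ if and only if*
$$\log p_\Theta=a+b^{\mathrm T}s_\Theta\quad\text{for some }a\in\mathbb R,\ b\in\mathbb R^M.\tag{4}$$
*Its stationary value is then $-\mathcal H[p_\Theta(x)]$.*

*(B) If $U$ contains $J$ independent points, then $K_n(U)\ge J$ for all $n>J(M+1)$.*

*Proof.* If Eqn. 4 holds, averaging over the data gives $\mathcal L=a$ at stationarity. Averaging over $p_\Theta$ gives $a=-\mathcal H[p_\Theta(x)]$.

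Now let $\Theta_1,\dots,\Theta_J$ be independent. Let $1,g_1,\dots,g_k$ be a basis of the space spanned by the constants and all components of all $s_{\Theta_j}$. The function
$$f=(g_1,\dots,g_k,\log p_{\Theta_1},\dots,\log p_{\Theta_J})$$
has $d\le J(M+1)<n$ components, and they are linearly independent modulo constants.

In the continuous case, the partial derivatives of $f$ at the points of $\mathcal X$ span $\mathbb R^d$, since $\mathcal X$ is connected. Choose $d$ points, with one coordinate direction each, whose derivatives form a basis. Complete them to a batch $X_0$ of size $n$. By the inverse function theorem, moving the $d$ points changes $X_0[f]$ by any prescribed small vector, with continuous dependence. In the discrete case, choose $d+1$ points at which the vectors $(1,f)$ form a basis. Varying their weights has the same effect and can keep the total weight fixed.

In both cases we obtain batches $X_u$, continuous in $u\in\mathbb R^J$ for $|u|\le\varepsilon$, with
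$$X_u[s_{\Theta_j}]=X_0[s_{\Theta_j}],\qquad X_u[\log p_{\Theta_j}]=X_0[\log p_{\Theta_j}]+u_j.$$
Lemma 1 provides data sets $Y_j$ with $Y_j[s_{\Theta_j}]=-X_0[s_{\Theta_j}]$. Then $\Theta_j$ is stationary for every $X_u\cup Y_j$, and
$$\mathcal L(\Theta_j;X_u\cup Y_j)=\mathcal L(\Theta_j;X_0\cup Y_j)+\frac{u_j}{n+Y_j[1]}.\tag{5}$$
For $J=1$ this completes (A). For (B), suppose that a summary has $K<J$. The Borsuk–Ulam theorem gives $u$ with $|u|=\varepsilon$ and $S(X_u)=S(X_{-u})$. Eqn. 5 then forces $u_j=0$ for all $j$, a contradiction. ∎

The sufficiency of Eqn. 4 is the mechanism behind the parameterization criterion of Lücke and Warnken (2024), applied to the marginal. Our task will be to decide when Eqns. 3 and 4 can hold.

The negative statements do not depend on saddle points. Under the usual conditions of maximum likelihood theory they already hold at maxima.

**Lemma 2 (Maxima).** *In the proof above, let $\Omega_j$ be a compact neighborhood of $\Theta_j$. Assume that $\log p_\Theta(x)$ and its first two $\Theta$-derivatives are jointly continuous, and are bounded on $\Omega_j$ by a $p_{\Theta_j}$-integrable function. Assume that $\Theta_j$ is the only maximizer of $\Lambda(\Theta)=\mathbb E_{p_{\Theta_j}}\{\log p_\Theta\}$ on $\Omega_j$, with negative definite Hessian. Then $Y_j$ can be chosen so that, for all $u$, the point $\Theta_j$ is the only maximizer of $\mathcal L(\cdot\,;X_u\cup Y_j)$ on $\Omega_j$.*

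*Proof.* Let $Z_m$ be the first $m$ points of an i.i.d. sequence from $p_{\Theta_j}$. Almost surely $(X_0\cup Z_m)[s_{\Theta_j}]=o(m)$. By Lemma 1, this score is cancelled by a data set $Z_m'$ in $\mathcal B$ of weight $o(m)$. Put $Y_j=Z_m\cup Z_m'$.

By the uniform law of large numbers, $\mathcal L(\cdot\,;X_u\cup Y_j)$ and its Hessian converge almost surely to $\Lambda$ and its Hessian, uniformly on $\Omega_j$ and in $u$. For large $m$, the likelihood is therefore strictly concave on a fixed small ball around the stationary point $\Theta_j$. On the rest of $\Omega_j$ it is smaller than at $\Theta_j$. ∎

The criterion will be verified with the following standard monodromy argument.

**Lemma 3 (Logarithms).** *Let $F_1,\dots,F_J$ be entire functions that are positive on an open real interval $I$. Let $R_0,\dots,R_J$ be meromorphic on $\mathbb C$ without poles in $I$, and assume $\sum_{j=1}^JR_j\log F_j=R_0$ on $I$. If $F_k$ has a zero at which no other $F_j$ vanishes, then $R_k\equiv0$.*

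*Proof.* The zeros of the $F_j$ and the poles of the $R_j$ form a closed discrete set. Continue the identity analytically in its complement, first to a point near the zero in question and then once around it. The function $\log F_k$ increases by $2\pi i$ times the order of the zero, and all other functions return to their values. Subtracting the two identities gives $R_k\equiv0$. ∎

## 3 Sigmoid Belief Networks

We begin with the sigmoid belief net (SBN; Neal, 1992). Its observed space is finite, so we look for complex zeros in a prior parameter.

**Definition 3 (Sigmoid Belief Nets).** For $H\ge1$, an SBN on $\mathcal X=\{0,1\}^D$ is given by
$$p_\Theta(z)=\prod_{h=1}^H\mathrm{Bern}(z_h;\pi_h),\qquad p_\Theta(x\mid z)=\prod_{d=1}^D\mathrm{Bern}\big(x_d;\mathcal S((Wz+\mu)_d)\big),$$
where $\mathcal S(a)=1/(1+e^{-a})$ and $0<\pi_h<1$. It has $M=H+DH+D$ parameters. Its *dimension* $\kappa\le M$ is the maximum over $\Theta$ of the dimension of the space spanned by the components of $s_\Theta$.

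The next lemma holds in the general setting of Section 1. It will be used again for mixtures.

**Lemma 4 (Mixing Lines).** *Let $\Theta(t)$ be a path in $U$, with $t$ in an open interval $I$. Assume that $p_{\Theta(t)}(x)=A(x)+tB(x)$ and that $s_{\Theta(t)}(x)$ is rational in $t$. Let $y_1,\dots,y_m$ be points whose vectors $(A(y_i),B(y_i))$ are pairwise non-proportional.*

*(A) For a function $T:\mathcal X\to\mathbb R^K$, let $E(t)$ be the matrix with rows $(1,T(y_i),s_{\Theta(t)}(y_i))$. Assume $\operatorname{rank}E(t)<m$ for all $t\in I$. Then the values of $t$ for which $\log p_{\Theta(t)}$ lies in the span of the components of $(1,T,s_{\Theta(t)})$ do not accumulate in $I$.*

*(B) $K_n(U)\ge\lfloor(\min(n,m)-1)/(M+1)\rfloor$.*

*Proof.* (A) The matrix $E$ has rank less than $m$ over the field of rational functions. Hence $R^{\mathrm T}E\equiv0$ for a non-zero vector $R$ of polynomials. At each value of $t$ in question,
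$$\sum_{i=1}^mR_i(t)\log\big(A(y_i)+tB(y_i)\big)=0.$$
The left-hand side is real-analytic on $I$, so it vanishes identically if these values accumulate. At most one of the $m$ affine functions is constant, and the others have distinct zeros. Lemma 3 shows that all $R_i$ but at most one vanish. The first column of $E$ gives $\sum_iR_i=0$. Thus $R=0$, a contradiction.

(B) Let $J$ be the stated bound, and assume $J\ge1$. Let $N_j\subseteq I^J$ be the set of tuples for which $\Theta(t_1),\dots,\Theta(t_J)$ satisfy Eqn. 3 with $c_j=1$. Bounding the coefficients shows that $N_j$ is a countable union of closed sets, and hence measurable.

Fix all $t_k$ with $k\ne j$, and let $T$ collect their log-densities and scores. Then $E$ has $1+(J-1)(M+1)+M=J(M+1)<m$ columns. By (A), only countably many $t_j$ give a tuple in $N_j$. By Fubini's theorem each $N_j$ is a null set. So independent tuples exist, and Proposition 1(B) applies. ∎

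**Proposition 2 (Sigmoid Belief Nets).** *Consider an SBN, a non-empty open set $U\subseteq\Omega$, and $n\ge2^D$.*

*(A) $K_n(U)\ge\lfloor(2^D-1)/(M+1)\rfloor$.*

*(B) Every summary for $U$ that is continuously differentiable in the weights has $K\ge2^D-1-\kappa$.*

*(C) For an open set of parameters of full measure, the counts of $2^D-1-\kappa$ fixed binary vectors form a summary.*

*In particular, the likelihood is data-free on some non-empty open set if and only if $\kappa=2^D-1$.*

*Proof.* Let $f_i(x)=p_\Theta(x\mid z_1=i)$. If only $t=\pi_1$ varies, then $p_\Theta=f_0+t(f_1-f_0)$ and the scores are rational in $t$. For $x\ne x'$, the expression $f_1(x)f_0(x')-f_1(x')f_0(x)$ is real-analytic on the connected set $\Omega$. It is non-zero if $W_{d1}=2^d$ and the other columns of $W$ vanish, because then $f_1/f_0$ is proportional to $\exp(\sum_d2^dx_d)$. Hence $U$ contains a segment $\Theta(t)$ on which all $2^D$ ratios $f_1/f_0$ are distinct. Lemma 4 applies with $m=2^D$ and gives (A).

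For (B), let $X_w$ contain each $x\in\mathcal X$ once, with weights $w_x>0$ that sum to $2^D$, together with $n-2^D$ fixed points of weight one. For rational $t\in I$, consider the map
$$\Psi_t(w)=\big(S(X_w),\,X_w[s_{\Theta(t)}]\big).$$
Its rank is locally constant on an open dense set of weights. By Baire's theorem, some $w^*$ lies in all these sets. Write the derivative of $S(X_w)$ at $w^*$ as $\rho\mapsto\sum_x\rho_xT(x)$.

Suppose that $\sum_x\rho_x\,(1,T(x),s_{\Theta(t)}(x))=0$. By the constant rank theorem, $\rho$ is tangent to a curve through $w^*$ on which $\Psi_t$ is constant. By Lemma 1, a single $Y$ makes $\Theta(t)$ stationary for all $X_w\cup Y$ along this curve. Since $S$ is a summary, $X_w[\log p_{\Theta(t)}]$ is constant along the curve, so $\sum_x\rho_x\log p_{\Theta(t)}(x)=0$.

Thus $\log p_{\Theta(t)}$ lies in the span of $(1,T,s_{\Theta(t)})$ for all rational $t\in I$. By Lemma 4(A), some $E(t)$ has rank $2^D$. This rank is at most $1+K+\kappa$, which proves (B).

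For (C), take a parameter value with $\kappa$ linearly independent score components. They have mean zero, so they stay independent when the constant $1$ is added. Complete them to a basis of all functions on $\mathcal X$ by $2^D-1-\kappa$ indicators of points. The determinant of this system is analytic in $\Theta$, and hence non-zero on an open set of full measure. On that set, $X[1]=n$, $X[s_\Theta]=-Y[s_\Theta]$ and the stored counts determine $X[f]$ for every $f$.

The final statement follows from (B) with $K=0$, and from Eqn. 4 applied with the basis just constructed. ∎

The summary in (C) reconstructs the entire histogram, and by (B) no smooth summary gains anything from being asked only for the likelihood. For $D=20$ and $H=10$, at least $1{,}048{,}345$ numbers are needed, compared with $1{,}048{,}575$ for the histogram itself.

## 4 Gaussian Observables and Probabilistic PCA

For Gaussian observables we can use complex zeros in $x$. This gives statements at every single parameter value.

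**Definition 4 (Gaussian Observables).** Let the prior be a distribution on any latent space, let $\mathcal X=\mathbb R^D$, and let
$$p_\Theta(x\mid z)=\mathcal N(x;\mu_\Theta(z),\Sigma_\Theta(z)).$$
We assume that the marginal can be differentiated under the integral, in the form
$$\partial_{\Theta_i}p_\Theta(x)=\mathbb E_{p_\Theta(z)}\big\{Q_i(x;z)\,\mathcal N(x;\mu_\Theta(z),\Sigma_\Theta(z))\big\}.\tag{6}$$
Here $Q_i=\partial_{\Theta_i}\log p_\Theta(x,z)$ is a polynomial of degree at most two in $x$, and its coefficients are assumed to be square-integrable under the prior.

Let $\tau(z)$ be the largest eigenvalue of $\Sigma_\Theta(z)^{-1}$. The model has *light precision tails* if, at every $\Theta$,
$$\lim_{r\to\infty}\frac{-\log\mathbb P(\tau>r)}{r\log^2r}=\infty.\tag{7}$$

The *offset is learnable* if, for all $\Theta$ and $v\in\mathbb R^D$, the densities $p_\Theta(x-uv)$ for small $u$ are traced by a continuous curve in $\Omega$ through $\Theta$. The *scale is learnable* if, for all $\Theta$ and $m\in\mathbb R^D$, the laws of $m+\lambda(x-m)$ for $\lambda$ near $1$ are traced by a differentiable curve through $\Theta$.

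Eqn. 7 holds whenever the noise variances are bounded below in $z$, and in particular for the scalar and diagonal covariances of Warnken et al. (2025). Offset and scale are learnable if the decoder ends in a trainable affine layer and the noise covariance has a trainable overall factor.

**Lemma 5 (Zero-Free Marginals).** *Under Eqn. 7, the functions $p_\Theta$ and $\partial_{\Theta_i}p_\Theta$ extend to entire functions on $\mathbb C^D$. If $p_\Theta$ has no zero in $\mathbb C^D$, then it is a Gaussian density.*

For bounded $\tau$, this is the classical use of Hadamard's factorization theorem that goes back to Cramér (1936). See Hudson (1974), and Zhang (2026) for a recent application to Gaussian channels. For unbounded $\tau$, the marginal can have infinite order as an entire function. Zero-free characteristic functions of infinite order are treated by Linnik and Ostrovskii (1977). Our marginals need not be characteristic functions, and we use instead that they have a Gaussian lower bound.

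*Proof.* Let $\varphi(t)=\mathbb E\{e^{t\tau}\}$, and fix $c>0$. For large $t$ and $r\ge R:=\exp\sqrt{(t+1)/c}$, Eqn. 7 gives
$$\mathbb P(\tau>r)\le e^{-cr\log^2r}\le e^{-(t+1)r}.$$
Therefore
$$\varphi(t)=1+t\int_0^\infty e^{tr}\,\mathbb P(\tau>r)\,dr\le e^{tR}+t.$$
Since $c$ is arbitrary, $\log\varphi(t)=O(e^{\varepsilon\sqrt t})$ for every $\varepsilon>0$.

For real $x$ and $y$,
$$|\mathcal N(x+iy;\mu,\Sigma)|=\mathcal N(x;\mu,\Sigma)\,e^{y^{\mathrm T}\Sigma^{-1}y/2}\le\tau^{D/2}e^{\tau|y|^2/2}\le c_D\,e^{\tau(1+|y|^2/2)}.$$
With the Cauchy–Schwarz inequality, this dominates the integrands of $p_\Theta$ and of Eqn. 6 locally uniformly on $\mathbb C^D$. So these functions are entire. Moreover, for every $\varepsilon>0$ there is a constant $A_\varepsilon$ with
$$\log|p_\Theta(x+iy)|\le A_\varepsilon\,e^{\varepsilon|y|}.\tag{8}$$

Assume that $p_\Theta$ has no zero. Then $p_\Theta=e^f$, where $f$ is entire and real on $\mathbb R^D$. For a real unit vector $v$, put $g(t)=f(tv)$. The Borel–Carathéodory inequality states that
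$$\max_{|t|\le\rho}|g(t)|\le2\max_{|t|\le2\rho}\operatorname{Re}g(t)+3|g(0)|.$$
Together with Eqn. 8, it shows that $g$ has exponential type zero.

On the real axis, $g$ is bounded above by Eqn. 8. Restricting the prior to an event of positive probability on which $\mu$, $\Sigma$ and $\Sigma^{-1}$ are bounded gives $g(t)\ge-c_1(1+t^2)$ for real $t$. Thus
$$h(t)=\frac{g(t)-g(0)-g'(0)\,t}{t^2}$$
is entire, of exponential type zero, and bounded on $\mathbb R$.

An entire function of exponential type at most $\sigma$ satisfies $|h(t)|\le e^{\sigma|\operatorname{Im}t|}\sup_{\mathbb R}|h|$ (Boas, 1954, Theorem 6.2.4). Hence $h$ is bounded on $\mathbb C$, and so it is constant. The homogeneous Taylor terms of $f$ of degree at least three therefore vanish at every real $v$. So $f$ has degree at most two, and the integrable function $e^f$ is a Gaussian density. ∎

**Proposition 3 (Gaussian Observables).** *Consider a model of Definition 4 with light precision tails, and any $\Theta\in\Omega$.*

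*(A) If the likelihood is data-free at $\Theta$, then $p_\Theta$ is Gaussian.*

*(B) If the scale is learnable and $p_\Theta=\mathcal N(m,\Gamma)$, then the likelihood is data-free at $\Theta$, with value $-\frac12\log\det(2\pi e\,\Gamma)$.*

*(C) If the offset is learnable and $p_\Theta$ is not Gaussian, then for every neighborhood $U$ of $\Theta$ and every $n$,*
$$\Big\lfloor\frac{n-1}{M+1}\Big\rfloor\le K_n(U)\le nD.$$

*Proof.* Suppose that $p_\Theta$ is not Gaussian. By Lemma 5 it vanishes at some point $x_0+iv$ with $x_0,v\in\mathbb R^D$. The function $F(t)=p_\Theta(x_0+tv)$ is entire and positive on $\mathbb R$, and $F(i)=0$. By the same lemma, $s_\Theta(x_0+tv)$ is meromorphic in $t$. Lemma 3 now excludes Eqn. 4, which proves (A).

For (C), let $J=\lfloor(n-1)/(M+1)\rfloor$. The zero $i$ of $F$ is isolated. Hence any distinct and sufficiently small real numbers $u_1,\dots,u_J$ satisfy $F(i+u_j-u_k)\ne0$ for $j\ne k$. Choose $\Theta_j\in U$ with $p_{\Theta_j}(x)=p_\Theta(x-u_jv)$.

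On the line $x_0+tv$, Eqn. 3 states that $\sum_jc_j\log F(t-u_j)$ is meromorphic. The point $i+u_j$ is a zero of the $j$-th function only, so Lemma 3 gives $c_j=0$. Thus $\Theta_1,\dots,\Theta_J$ are independent, and Proposition 1(B) applies.

Part (B) is the classical scaling argument. The derivative of $\log\mathcal N(x;m,\lambda^2\Gamma)$ at $\lambda=1$ is $(x-m)^{\mathrm T}\Gamma^{-1}(x-m)-D$. By the chain rule it is a linear combination of scores, so Eqn. 4 holds. ∎

Suppose that $\Sigma$ does not depend on $z$, as in standard variational autoencoders and sparse coding. Dividing characteristic functions shows that $p_\Theta$ is Gaussian only if $\mu_\Theta(z)$ is Gaussian, possibly degenerate. Then $p_\Theta=\mathcal N(m,WW^{\mathrm T}+\Sigma)$ for some matrix $W$. For scalar or diagonal $\Sigma$, a data-free likelihood therefore occurs only where the model represents a p-PCA or factor analysis distribution, whatever its prior and decoder.

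Some condition on $\tau$ is needed. Robust p-PCA (Archambeau et al., 2006) has a gamma-distributed precision and a Student-t marginal proportional to
$$\big(1+(x-m)^{\mathrm T}(\nu\Gamma)^{-1}(x-m)\big)^{-(\nu+D)/2}.$$
If $\nu$ is learned, then varying $\nu$ with $\nu\Gamma$ fixed verifies Eqn. 4. Somazzi and Garlaschelli (2023) found the corresponding identity for generalized maximum entropy distributions. The gamma tail is exponential, but the actual boundary lies at the rate in Eqn. 7.

**Proposition 4 (Sharpness of the Tail Condition).** *For every $c>0$ there is a model of Definition 4 with $D=1$, $M=4$, and learnable offset and scale, which has the following properties at every $\Theta$. The likelihood is data-free, the marginal is not Gaussian, and*
$$\mathbb P(\tau>r)\le\exp(-c\,r\log^2r)\quad\text{for all large }r.$$

*Proof.* Let $\Theta=(b,\ell,\gamma,\lambda)$ with $b\in\mathbb R$, $\ell>\sqrt{2c}$, $\gamma>0$ and $0<\lambda<1/3$. Let $x=b+\ell y$, where $y$ has the non-Gaussian density
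$$Z^{-1}\,\mathcal N(y;0,\gamma)\,e^{\lambda\cos y}.\tag{9}$$
Offset and scale are learnable. Up to additive constants, the scores of $\gamma$ and $\lambda$ are $y^2/(2\gamma^2)$ and $\cos y$, so Eqn. 4 holds. It remains to write Eqn. 9 as a generative model with the stated tail.

We use the Fourier series $e^{\lambda\cos y}=I_0+2\sum_{k\ge1}I_k\cos ky$. Its coefficients are the modified Bessel functions
$$I_k=\sum_{j\ge0}\frac{(\lambda/2)^{2j+k}}{j!\,(j+k)!}\le\frac{(\lambda/2)^k}{k!}\,I_0.$$
For $k\ge1$, put
$$v_k=\frac{\log(k+1)}k,\qquad\omega_k=2I_k\,e^{k^2v_k/2}=2I_k\,(k+1)^{k/2}.$$
Since $(k+1)^k\le e^kk!$ and $\sqrt e<2$, we have
$$\omega_k\le\frac{2I_0\lambda^k}{\sqrt{k!}},\qquad\sum_{k\ge1}\omega_k\le\frac{2I_0\lambda}{1-\lambda}<I_0.\tag{10}$$
Put $v_0=1$ and $\omega_0=\frac12(I_0-\sum_{k\ge1}\omega_k)>0$. Because $\int\cos(ku)\,\mathcal N(y;u,v)\,du=e^{-k^2v/2}\cos ky$, we obtain
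$$e^{\lambda\cos y}=\sum_{k\ge0}\omega_k\int(1+\cos ku)\,\mathcal N(y;u,v_k)\,du.$$
Multiply by $Z^{-1}\mathcal N(y;0,\gamma)$ and use the product formula for Gaussian densities. This shows that Eqn. 9 is the marginal of the model with latents $z=(k,u)$ and
$$p_\Theta(k,u)=Z^{-1}\omega_k\,(1+\cos ku)\,\mathcal N(u;0,\gamma+v_k),\qquad p_\Theta(y\mid k,u)=\mathcal N\Big(y;\frac{\gamma u}{\gamma+v_k},\frac{\gamma v_k}{\gamma+v_k}\Big).$$

The coefficients of the $Q_i$ grow at most polynomially in $k$ and $|u|$, since $0\le\partial_\lambda\log I_k\le k/\lambda+1$. The prior decays like $1/\sqrt{k!}$ in $k$ and like a Gaussian in $u$. These bounds are locally uniform in $\Theta$, so Eqn. 6 holds with square-integrable coefficients.

The noise precision of $x$ is $\tau=\ell^{-2}(1/\gamma+1/v_k)$. Let $r$ be large, and put $\rho=\ell^2r-1/\gamma$. Then $\tau>r$ implies $k>\rho\log(k+1)$, hence $k>\rho$, and hence $k>\rho\log\rho$. By Eqn. 10, $\mathbb P(k\ge m)=O(1/\sqrt{m!})$. Stirling's formula gives
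$$-\log\mathbb P(\tau>r)\ge\big(\ell^2/2-o(1)\big)\,r\log^2r,$$
and $\ell^2/2>c$. ∎

## 5 Mixture Models

Gaussian mixtures are covered by Proposition 3. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), so the likelihood is data-free exactly where all components coincide.

As an illustration, consider $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. For symmetric data, this point is stationary in all five parameters if $x^2$ has average $2$ and $x\tanh x$ has average $1$. Both of the following frequency tables solve these equations (values rounded).

| Values of $\lvert x\rvert$ | Relative frequencies | $\mathcal L$ |
|---|---|---|
| 0, 1, 2 | 0.403, 0.129, 0.468 | −1.743 |
| 0, 1, 3 | 0.082, 0.783, 0.135 | −1.767 |

For other mixtures we use the mixing weights. The components then need be neither analytic nor of an exponential family.

**Definition 5 (Mixtures).** For $C\ge2$, a mixture is given by $c\sim\mathrm{Cat}(c;\pi)$ and $x\sim f_c(x)=p(x\mid\Theta_c)>0$. The weights $\pi$ range over the open simplex, independently of the component parameters.

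**Proposition 5 (General Mixtures).** *Assume that at $\Theta$ the posterior vector $(p_\Theta(c\mid x))_c$ takes infinitely many values as $x$ varies. Then*
$$K_n(U)\ge\Big\lfloor\frac{n-1}{M+1}\Big\rfloor$$
*for every neighborhood $U$ of $\Theta$ and every $n$. With the components held fixed, the likelihood is data-free only for a null set of weights $\pi$.*

*Proof.* Write $f=(f_1,\dots,f_C)$. For any $m\ge2$, the assumption provides points $y_1,\dots,y_m$ with pairwise non-proportional vectors $f(y_i)$. Consider a line $\pi+te$, where the entries of $e$ sum to zero. Along it the marginal is $\pi^{\mathrm T}f+t\,e^{\mathrm T}f$, and the scores are rational in $t$. Lemma 4 applies if
$$P_{ik}(\pi,e)=\pi^{\mathrm T}f(y_i)\;e^{\mathrm T}f(y_k)-\pi^{\mathrm T}f(y_k)\;e^{\mathrm T}f(y_i)\ne0\qquad\text{for all }i\ne k.$$

If $P_{ik}$ vanished identically, then taking $e=\pi'-\pi$ would show that $\pi^{\mathrm T}f(y_i)/\pi^{\mathrm T}f(y_k)$ is constant on the simplex. The two vectors would then be proportional. Hence the product of all $P_{ik}$ is a non-zero polynomial, and we can fix $e$ such that it is non-zero for almost all $\pi$.

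With $m=\max(n,2)$, one of the resulting lines meets the interior of $U$, and Lemma 4(B) gives the bound. With $m=M+2$ and no function $T$, Lemma 4(A) shows that Eqn. 4 holds at only countably many points of almost every line in direction $e$. The set where it holds is measurable, as in Lemma 4(B), and so it is a null set. ∎

In the continuous case the assumption holds as soon as two components differ, because their ratio is then continuous and non-constant on a connected set.

### 5.1 Mixture of Gamma Distributions

Let $f_c(x)\propto x^{\alpha_c-1}e^{-\beta_cx}$ on $(0,\infty)$, with all shapes and rates learned. Proposition 5 applies, and here the exceptional null set can be removed.

**Proposition 6 (Gamma Mixtures).** *The likelihood of a gamma mixture is data-free at $\Theta$ if and only if all components coincide.*

*Proof.* If they coincide, then $\log p_\Theta$ is a linear combination of $1$, $x$ and $\log x$. These functions lie in the span of $1$ and the scores of $\alpha_1$ and $\beta_1$, so Eqn. 4 holds.

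Otherwise, merge equal components and write
$$F(t)=p_\Theta(e^t)=\sum_ca_c\,e^{g_c(t)},\qquad g_c(t)=(\alpha_c-1)\,t-\beta_ce^t.$$
There are at least two terms, all $a_c$ are positive, and all differences $g_c-g_{c'}$ are non-constant. The function $F$ is entire, and $s_\Theta(e^t)$ is meromorphic. If Eqn. 4 held, then $F$ would have no zeros by Lemma 3, so $F=e^g$ with $g$ entire.

By a theorem of Borel (1897), exponentials of entire functions with pairwise non-constant differences are linearly independent. Since $e^g$ is proportional to at most one $e^{g_c}$, the relation $\sum_ca_ce^{g_c}-e^g=0$ contradicts this theorem. ∎

### 5.2 Mixture of Poisson Distributions

Let $f_c(x)=\prod_d\mathrm{Pois}(x_d;\lambda_d^{(c)})$. For a single component, the pseudo entropy of Lücke and Warnken (2024) gives the stationary value
$$\mathcal L=-\sum_d\lambda_d(1-\log\lambda_d)-\frac1{X[1]}\,X\Big[\sum_d\log x_d!\Big].$$
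One stored number therefore suffices.

If two components differ, then $f_c/f_{c'}\propto\prod_d(\lambda_d^{(c)}/\lambda_d^{(c')})^{x_d}$ takes infinitely many values. By Proposition 5, $K_n(U)$ grows at least linearly in $n$ for every non-empty open set $U$ once $C\ge2$. In particular, no change of base measure makes a Poisson mixture data-free on an open set, since that would give a summary with $K=1$.

## 6 Discussion

We have determined where the entropy sums of Warnken et al. (2025), taken with exact posteriors, can be reduced to a function of the parameters. For their Gaussian-observable models this happens only at the distributions of p-PCA and factor analysis. For Gaussian and gamma mixtures it happens only when the mixture collapses to one component. For SBNs it happens on an open set only when the model has full dimension. Wherever a data-free formula exists, its value is the single negative entropy $-\mathcal H[p_\Theta(x)]$.

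For Gaussian observables with constant covariance, the last two terms of Eqn. 1 depend only on the parameters. The same is true for mixtures, where $\bar q=\pi$ at stationary points. For these models, our lower bounds are therefore bounds for the average posterior entropy. No further use of the stationarity equations can eliminate that term.

The results concern exact posteriors and exact evaluation. Restricted variational families can behave differently. With hard assignments in a Gaussian mixture, for instance, the first entropy vanishes and the ELBO is data-free. Small summaries may also approximate the likelihood well, especially for data that follow the model closely. How the best achievable error decreases with $K$ is left open, as is the optimal constant in the linear bounds of Propositions 3 and 5.
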